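# Linear Temporal Difference Learning with Redundant Features Converges within the Commute Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear TD converges when its features are linearly dependent, but the known rates do not say which features make it fast, or how fast it can be. For every irreducible Markov chain on $n$ states, we construct a tile code with $O(\log n)$ active features under which the standard TD(0) update forgets its initial error in $\widetilde O(t_c+H)$ steps of a single trajectory. Here $t_c$ is the largest commute time of the symmetrized chain, and $H$ is $1/(1-\gamma)$ in the discounted setting and $0$ in the average-reward setting. The code uses either a coloring of the transition graph or a three-valued random label appended to the state. By comparison, tabular TD(0) can need $nH$ steps, and it needs $n^2$ steps on a planar grid, where $t_c=O(n\log n)$. For reversible chains, no algorithm improves on $t_c$, and the code can be built from the trajectory itself. For transitive reversible chains with a long horizon, the statistical error is also optimal up to logarithms. Our analysis allows a learning rate that depends only on the number of tilings.

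## 1 Introduction

Temporal difference learning (TD; Sutton, 1988) estimates a value function from a stream of transitions. Its classical theory with linear function approximation assumes linearly independent features. In the average-reward setting it also assumes that constants cannot be represented (Tsitsiklis and Van Roy, 1997, 1999). Tile coding (Albus, 1975; Sutton and Barto, 2018) violates both assumptions, because the indicators of each tiling sum to one.

Wang and Zhang (2024) and Xie et al. (2025) removed these assumptions. The latter prove mean-square convergence to the solution set at a polynomial rate for arbitrary features. So redundancy does not prevent convergence. But redundant features are used because they speed up learning, and these results cannot explain that: their constants come from compactness arguments and require sufficiently small learning rates.

We ask how fast linear TD can be when the features may be chosen freely. A tabular update moves information across one transition, so tabular TD(0) must revisit every state many times. On the other hand, no algorithm can learn about a state before reaching it. We show that **with a suitable tile code, the ordinary TD(0) update closes this gap up to logarithmic factors on reversible chains**, apart from an additive horizon term. Table 1 shows the size of the improvement.

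The result has two parts. Theorem 1 gives an explicit rate for nested tile codes with $m$ tilings in which consecutive states share no tile. It holds for learning rates as large as $1/(10m)$, whatever the mixing time and the discount factor. Theorem 2 constructs a good code for every chain, and Theorem 3 shows that dyadic tiles suffice on grids. Theorems 4 and 5 are the lower bounds.

| | $\gamma=1$, $k=1$ | $\gamma=1$, $k=2$ | $\gamma=1$, $k\ge3$ | $\gamma<1$ |
|---|---|---|---|---|
| Tabular TD(0) (Theorem 5) | $\Omega(n^3)$ | $\Omega(n^2)$ | $\Omega(n^{1+2/k})$ | $\Omega(nH)$ |
| Tile-coded TD(0) (Theorems 1, 3) | $\widetilde O(n^2)$ | $\widetilde O(n)$ | $\widetilde O(n)$ | $\widetilde O(t_c+H)$ |
| Any algorithm (Theorem 4) | $\Omega(n^2)$ | $\Omega(n\log n)$ | $\Omega(n)$ | $\Omega(t_c)$ |

*Table 1: Transitions needed to remove the initial error for the simple random walk on a $k$-dimensional torus with $n$ states. The case $\gamma=1$ is the average-reward setting.*

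## 2 Background

**Notations.** The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The distance from $w$ to a set $W$ is $d(w,W)$. The letter $C$ stands for absolute constants, and $\widetilde O$ hides logarithmic factors.

**Markov Reward Processes.** A fixed policy induces a chain $\{S_t\}$ on a set $\mathcal S$ of $n\ge2$ states, with transition matrix $P$ and stationary distribution $\mu$. Given $S_t$, the pair $(R_{t+1},S_{t+1})$ has a fixed law and is independent of the past. Rewards have finite variance. We write $(S,S')$ for a stationary transition, $D=\operatorname{diag}(\mu)$ and $\|u\|_\mu^2=\mathbb E\|u(S)\|^2$.

For $\gamma\in[0,1]$, define
$$
\ell(p,q)=\tfrac12(p^2-2\gamma pq+q^2)=\tfrac12\big[(\gamma q-p)^2+(1-\gamma^2)q^2\big],
$$
$$
\mathcal E_\gamma(u)=\mathbb E\,\ell(u(S),u(S'))=u^\top D(I-\gamma P)u .
$$
The Dirichlet form is $\mathcal E=\mathcal E_1$. For vector-valued $u$ it is summed over coordinates. Since $\mathcal E_\gamma(u)=(1-\gamma)\|u\|_\mu^2+\gamma\mathcal E(u)$ and $\mathcal E(u)\le2\|u\|_\mu^2$, we have $\mathcal E\le2\mathcal E_\gamma$.

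The symmetrized chain $\bar P=\frac12(P+D^{-1}P^\top D)$ is reversible and has the same Dirichlet form as $P$. Let $t_c$ be its largest expected round-trip time between two states. By the commute time identity (Levin and Peres, 2017), $t_c$ is the least constant with
$$
(u(s)-u(s'))^2\le t_c\,\mathcal E(u)\qquad\text{for all }u,s,s'. \tag{1}
$$
Taking $u$ to be the indicator of a state gives $n\le1/\mu_{\min}\le t_c$.

**Tile Coding.** A *tiling* is a partition of $\mathcal S$ into *tiles*. A *nested tile code* is a sequence of $m$ tilings, each a coarsening of the one before. It has one binary feature for every tile of every tiling. Thus the feature vector $x(s)\in\mathbb R^d$ has exactly $m$ ones. The matrix $X$ has rows $x(s)^\top$, and $x_t=x(S_t)$. The code is *complete* if its finest tiles are single states.

**Discounted and Average-Reward Settings.** Both settings use the update
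$$
w_{t+1}=w_t+\alpha\big(R_{t+1}-\hat J_t+\gamma x_{t+1}^\top w_t-x_t^\top w_t\big)x_t \tag{TD}
$$
from a deterministic initial point.

- In the discounted setting, $\gamma<1$ and we put $\hat J_t=J=0$ and $H=1/(1-\gamma)$.
- In the average-reward setting, $\gamma=1$, $J$ is the stationary mean reward, and $\hat J_{t+1}=\hat J_t+\beta(R_{t+1}-\hat J_t)$. We put $H=0$ and measure value errors modulo additive constants.

Let $v$ be the discounted or differential value function, and let
$$
\Theta=t_c+H .
$$

The solution set is $W_*=\{w:Aw+b=0\}$. Here $A=X^\top D(\gamma P-I)X$, $b=X^\top D(r-J\mathbf 1)$, and $r$ is the mean reward vector. Let $\mathcal N=\ker X$ if $\gamma<1$, and $\mathcal N=\{w:Xw\text{ is constant}\}$ if $\gamma=1$.

For an irreducible chain, $w^\top Aw=-\mathcal E_\gamma(Xw)$ vanishes exactly on $\mathcal N$. Also $A$, $A^\top$ and $b^\top$ annihilate $\mathcal N$. Hence $W_*=w_*+\mathcal N$ for some $w_*$, as in Xie et al. (2025). With $\Pi$ the orthogonal projection onto $\mathcal N^\perp$, we have $d(w,W_*)=\|\Pi(w-w_*)\|$. Put $\hat v=Xw_*$. For a complete code, $\hat v=v$.

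## 3 Main Results

We make two assumptions. Neither reversibility nor aperiodicity is required for the upper bounds.

**Assumption 3.1.** $P$ is irreducible.

**Assumption 3.2.** $X$ is a nested tile code, and $x(s)^\top x(s')=0$ whenever $P(s,s')>0$.

A *coloring* assigns colors to states so that every possible transition changes the color. Splitting each tile of a nested code by color enforces Assumption 3.2 without changing $m$. Nearest-neighbor moves on a grid admit the checkerboard coloring. For any other chain, including one with self-loops, the agent can supply the colors.

**Lemma 1.** *Append to the state a label in $\{1,2,3\}$ that moves at every step, independently of everything else, to one of the other two labels uniformly at random. If $P$ is irreducible, the new chain is irreducible, is colored by the label, has the same value function, and has commute time at most $25t_c$. It is reversible if $P$ is.*

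Section B.1 gives the proof.

**A Rate for Large Learning Rates.** Fix a probability vector on each finest tile. Let $\mathcal Au$ replace $u$ on each such tile by its average, so $\mathcal A=I$ for a complete code. Call $\tau>0$ a *splitting constant* if the following hold for every $u\in\mathbb R^{\mathcal S}$:

- (a) $\mathcal Au=Xw+c\mathbf 1$ for some $c\in\mathbb R$ and some $w$ with $\|w\|^2\le\tau\mathcal E(u)$;
- (b) $\|u-\mathcal Au\|_\mu^2\le m\tau\mathcal E(u)$;
- (c) if $\gamma<1$, then $\mathcal Au=Xw'$ for some $w'$ with $\|w'\|^2\le\tau\mathcal E_\gamma(u)$.

Conditions (a) and (c) ask only that some representation be short. This is how redundancy helps: coarse tiles represent slowly varying functions with few weights.

Let $\epsilon_t=R_{t+1}-J+\gamma\hat v(S_{t+1})-\hat v(S_t)$ be the TD error at the solution. The function $g(s)=x(s)\mathbb E[\epsilon_t\mid S_t=s]$ has $\mu$-mean zero. Let $\theta$ be the $\mu$-mean-zero solution of $\theta-P\theta=g$. For a complete code, $\theta=0$.

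Besides $d(w_t,W_*)$, we bound the online loss
$$
\ell_t=\ell\big(u_t(S_t),u_t(S_{t+1})\big),\qquad u_t=Xw_t-\hat v .
$$
Twice this loss is the squared error of the estimated temporal difference plus $1-\gamma^2$ times the squared value error.

**Theorem 1.** *Let Assumptions 3.1 and 3.2 hold, and let $\tau$ be a splitting constant. Take*
$$
0<\alpha\le\frac1{10m},\qquad\text{an integer }K\ge\frac{30\tau}{\alpha}\ln\frac5{\mu_{\min}},\qquad\beta=\frac1K .
$$
*Let $\sigma$ satisfy $\mathbb E\epsilon_t^2\le\sigma^2$ and $\mathbb E\|\theta(S_t)\|^2\le m\sigma^2$ for all $t$. If $\gamma=1$, let it also satisfy*
$$
\mathbb E\Big(\sum_{i=1}^j(R_{t+i}-J)\Big)^2\le(j+K)\sigma^2\qquad\text{for all }t,j. \tag{2}
$$
*Put $\Delta=d(w_0,W_*)^2+m(\alpha K)^2(\hat J_0-J)^2$. Then, for all $t$,*
$$
\mathbb E\,d(w_t,W_*)^2+\alpha\sum_{j=t}^{t+K-1}\mathbb E\ell_j\le C\big(4^{-t/K}\Delta+\alpha^2mK\sigma^2\big).
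$$

Section 5.1 gives the proof. The theorem also controls the values, since $\|Xw_t-\hat v\|_\infty^2\le m\,d(w_t,W_*)^2$.

**A Code for Every Chain.** Start from the tiling by single states, each the *leader* of its tile. Each further tiling comes from one round of the following procedure.

1. Every leader $z$ draws $\operatorname{next}(z)$, the first other leader reached by a $\bar P$-walk from $z$.
2. Every leader tosses a fair coin.
3. If $z$ has tails and $\operatorname{next}(z)$ has heads, the tile of $z$ joins the tile of $\operatorname{next}(z)$, and $z$ stops being a leader.

When one leader remains, later rounds repeat the same tiling. At the end, split all tiles by color.

**Theorem 2.** *Let Assumption 3.1 hold, and let $P$ have a coloring with $\chi$ colors. Fix $\delta\in(0,1)$ and run $N=\lceil4\ln(2n/\delta)\rceil$ rounds. The resulting code is complete, satisfies Assumption 3.2 and has $m=N+1$ tilings. With probability at least $1-\delta$, it has splitting constant*
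$$
\tau=\chi\,(12Nt_c+2H)
$$
*for all $\gamma\in[0,1]$ simultaneously. If $P$ is reversible, the construction can be carried out without knowing $P$, by observing at most $Nt_c(2+\ln n)$ transitions in expectation.*

Section 5.2 gives the proof, together with that of the following consequence.

**Corollary 1.** *For every irreducible chain, labeled as in Lemma 1, there is a complete code with $m=O(\log n)$ tilings that has the following properties.*

*(i) Theorem 1 holds with $\alpha=1/(10m)$ and $K=O(\Theta\log^3\Theta)$.*

*(ii) Let $w_0=0$ and $M^2=\sup_t\mathbb E\epsilon_t^2+\mathcal E_\gamma(v)+(\hat J_0-J)^2$. For every $T\ge C\Theta\log^4\Theta$ there are $\alpha$, $\beta$ and $K\asymp T/\log T$, not depending on the rewards, such that*
$$
\frac1K\sum_{t=T-K}^{T-1}\mathbb E\ell_t=\widetilde O\Big(\frac{\Theta M^2}{T}\Big),\qquad
\mathbb E\|Xw_T-v\|_\infty^2=\widetilde O\Big(\frac{\Theta^2M^2}{T}\Big).
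$$

**Grids.** On a grid, one fixed code serves a whole class of chains, and it need not be complete.

**Theorem 3.** *Let $\mathcal S=\{1,\dots,L\}^k$ with $L$ a power of two. Suppose every transition changes the checkerboard color. Suppose also that, for some $c>0$ and all nearest neighbors $s,s'$,*
$$
\mu(s)P(s,s')+\mu(s')P(s',s)\ge c/n,\qquad\mu(s)\le1/(cn).
$$
*Let $h\le L$ be a power of two. Use the dyadic cubes of sides $h,2h,\dots,L$, split by color. This code has splitting constant*
$$
\tau=C_c\Big(H+n\sum_{a\in\{h,2h,\dots,L\}}a^{2-k}\Big),
$$
*where $C_c$ depends only on $c$.*

Section 5.3 gives the proof. For $h=1$, the second term has order $n^2$, $n\log n$ and $n$ for $k=1$, $k=2$ and $k\ge3$. These are the commute times of the simple random walk.

**Lower Bounds.** For reversible $P$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, let $\kappa_j=\sum_i(1-\gamma\lambda_i)^{-j}$. The term $i=1$ is omitted when $\gamma=1$.

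**Theorem 4.** *Let $P$ be irreducible and reversible. The following hold for every algorithm, even a randomized one that knows $P$.*

*(i) Let $1\le t<t_c/4$. There are an initial state and rewards with $R_{j+1}=v(S_j)-\gamma v(S_{j+1})$ and $v\in\{0,1\}^{\mathcal S}$ for which the estimate $V_t$ satisfies $\|V_t-v\|_\infty\ge1/4$ with probability at least $1/4$.*

*(ii) Let $S_0\sim\mu$. Draw independent $r(s)\sim\mathrm N(0,1/(\Theta\mu(s)))$, and let $R_{t+1}$ be $r(S_t)$ plus independent standard Gaussian noise. With $\hat J_0=0$, the mean of $M^2$ is at most $5$, while*
$$
\mathbb E\ell_t\ge\frac{\kappa_1}{t+2\Theta},\qquad\mathbb E\|V_t-v\|_\mu^2\ge\frac{\kappa_2}{t+\Theta}.
$$
*Here $\ell_t$ is the loss of any predictions of $v(S_t)$ and $v(S_{t+1})$ based on $S_0,\dots,S_{t+1}$ and $R_1,\dots,R_t$.*

Part (i) shows that the term $t_c$ in Corollary 1(i) is necessary for each reversible chain. To compare part (ii) with Corollary 1(ii), assume a long horizon, meaning $1-\gamma\le1-\lambda_2$. Then $\kappa_1\ge H+\bar t/2$, where $\bar t=\sum_{i\ge2}(1-\lambda_i)^{-1}$ is the average hitting time.

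For a transitive chain, the triangle inequality for commute times gives $t_c\le4\bar t$. So $\kappa_1\ge\Theta/8$, and the loss bound is optimal up to logarithms. On tori of dimension one or two, $\kappa_2$ is of order $\Theta^2$ up to logarithms, so the value bound is optimal in the same sense.

**Theorem 5.** *Consider the simple random walk on the torus $\mathbb Z_L^k$ with $L\ge4$, $n=L^k\ge8$, $S_0\sim\mu$, zero rewards and $\hat J_0=0$. Run tabular TD(0) with any deterministic nonincreasing learning rates in $[0,1/2]$. There is an initial estimate with $\|V_0\|_\infty\le1$ such that $\mathbb E\|V_T-v\|_\mu^2\ge1/16$ whenever*
$$
T\le nH/200\quad(\gamma<1),\qquad T\le nL^2/4000\quad(\gamma=1).
$$
*The same holds for any fixed convex combination of $V_0,\dots,V_T$.*

Sections 5.4 and 5.5 prove the two lower bounds.

## 4 Related Works

Many finite-sample analyses of TD under Markovian sampling, including Xie et al. (2025), require the weights to move little during one mixing time $t_{\rm mix}$. With unit-norm features and curvature $\omega$, the constant-step analyses of Srikant and Ying (2019) and Mitra (2024) need $\alpha\lesssim\omega/t_{\rm mix}$. They therefore certify a time scale of $t_{\rm mix}/\omega^2$. For features that represent all functions, (1) forces $1/\omega\ge t_c/4$ in the undiscounted limit. These analyses thus cannot give Corollary 1 for any choice of features.

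Samsonov et al. (2024) allow larger learning rates by discarding data. Kobeissi and Berthier (2026) obtain conditioning-free rates for independent samples. Lee and Orabona (2026) obtain robust and fast rates from one schedule. Tian et al. (2026) improve the dependence on conditioning in the average-reward setting with modified algorithms, and Peng (2026) gives near-minimax rates for asynchronous TD. These works take the representation as given. We know of no earlier proof that a choice of features lets TD(0) converge within the commute time.

Multilevel methods for policy evaluation go back at least to Bertsekas and Castañon (1989). Maggioni and Mahadevan (2006) build a multiscale solver from the transition matrix. The closest algorithmic work is Ziv and Shimkin (2005), who apply TD at several resolutions and report speedups in simulation. The idea that a redundant generating system acts as a multilevel preconditioner comes from Bramble et al. (1990) and Griebel (1994). Our splitting constant is a one-sided form of the stable splitting condition in that literature.

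Several proof ingredients have earlier sources:

- Ollivier (2018) and Liu and Olshevsky (2021) connect TD with $\mathcal E_\gamma$. Telescoping TD errors along a path appears in Schapire and Warmuth (1996).
- Hu and Syed (2019) study the second moments of TD as a Markov jump linear system. Fill (1991) bounds nonreversible chains through symmetrization.
- Splitting by color resembles red-black ordering and the two estimators of van Hasselt (2010).
- Theorem 2 combines random contraction (Miller and Reif, 1985), sampling of Schur complements by walks (Durfee et al., 2019), and matrix martingales as used by Kyng and Sachdeva (2016).

The main new step is to use the product structure of nested tiles to obtain a spectral gap for the second moments (Lemmas 3 and 4).

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 1

Our Lyapunov function depends on the current state:
$$
\Phi_s(w)=\|w\|^2-\alpha(x(s)^\top w)^2,\qquad0.9\|w\|^2\le\Phi_s(w)\le\|w\|^2 .
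$$

**Lemma 2.** *Let $P(s,s')>0$ and $\zeta\in\mathbb R$. Put $p=x(s)^\top w$, $q=x(s')^\top w$ and $\eta=\gamma q-p+\zeta$. Then*
$$
\Phi_{s'}(w+\alpha\eta x(s))=\Phi_s(w)-2\alpha\ell(p,q)+2\alpha p\zeta+\alpha^2m\eta^2 .
$$

Indeed, by Assumption 3.2 the left side is $\|w\|^2+2\alpha p\eta+\alpha^2m\eta^2-\alpha q^2$. The claim follows from $2p(\gamma q-p)-q^2=-p^2-2\ell(p,q)$.

So without noise, $\Phi$ decreases along every path. The difficulty is that a large learning rate makes $w_t$ depend strongly on $S_t$. The loss could then be small at the current state while the error is large elsewhere. The next lemma shows that this requires the weights to vary quickly with the state.

**Lemma 3.** *Every $\varphi:\mathcal S\to\mathcal N^\perp$ satisfies*
$$
\|\varphi\|_\mu\le\sqrt\tau\Big(\sqrt{\mathbb E\,\ell\big(x(S)^\top\varphi(S),\,x(S')^\top\varphi(S)\big)}+(3+\sqrt2)\sqrt{m\mathcal E(\varphi)}\Big).
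$$

Section C.1 gives the proof. Applying it to the columns of the conditional second moment yields exponential stability.

**Lemma 4.** *Let $y_{j+1}=y_j+\alpha x_j(\gamma x_{j+1}-x_j)^\top y_j$, with $y_0$ and $S_0$ deterministic. Then, on every path,*
$$
0.9\|\Pi y_t\|^2+1.8\alpha\sum_{j<t}\ell(x_j^\top y_j,x_{j+1}^\top y_j)\le\|\Pi y_0\|^2 .
$$
*Moreover, $\mathbb E\|\Pi y_t\|^2\le\frac{10}{9\mu_{\min}}e^{-\alpha t/(30\tau)}\|\Pi y_0\|^2$.*

Section C.2 gives the proof. It remains to handle the noise. Let $e_j=\hat J_j-J$.

**Lemma 5.** *Let $z_t=0$ and $z_{j+1}=z_j+\alpha x_j\big((\gamma x_{j+1}-x_j)^\top z_j+\epsilon_j-e_j\big)$ for $j\ge t$. Then*
$$
\max_{t\le j\le t+K}\mathbb E\|z_j\|^2+\alpha\sum_{j=t}^{t+K-1}\mathbb E\,\ell(x_j^\top z_j,x_{j+1}^\top z_j)\le C\alpha^2m\big(K\sigma^2+K^2e^{-2t/K}e_0^2\big).
$$

Section C.3 gives the proof.

By linearity, $w_j-w_*=y_j+z_j$ for $j\ge t$, where $y$ follows the recursion of Lemma 4 from $y_t=w_t-w_*$. Condition on the history at time $t$. Lemma 4 and the choice of $K$ give $\mathbb E\|\Pi y_{t+K}\|^2\le\frac14\mathbb E\|\Pi y_t\|^2$.

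Put $d_t=(\mathbb E\,d(w_t,W_*)^2)^{1/2}$. Minkowski's inequality and Lemma 5 give
$$
d_{t+K}\le\tfrac12d_t+C\alpha\sqrt{mK}\,\sigma+Ce^{-t/K}\sqrt\Delta .
$$
Since $1/e<1/2$, iteration yields $d_{iK}\le C(2^{-i}\sqrt\Delta+\alpha\sqrt{mK}\sigma)$.

The pathwise bound of Lemma 4, together with Lemma 5, extends this to times between multiples of $K$. The same two bounds, started at $t$, control $\alpha\sum_{j=t}^{t+K-1}\mathbb E\ell_j$, because $\ell_j$ is at most twice the sum of the losses of $y_j$ and $z_j$. ∎

### 5.2 Proof of Theorem 2 and Corollary 1

While at least two leaders remain, each is removed with probability $1/4$ in each round. So the expected number of leaders in excess of one is at most $n(3/4)^N\le\delta/2$ after $N$ rounds. With probability at least $1-\delta/2$, a single leader $o$ remains.

Consider a round with leader set $Z$, where $|Z|\ge2$. Let $c_Z$ be the conductances of Lemma 6, and put $c_Z(z)=\sum_{z'\ne z}c_Z(z,z')$. Excursions from $z$ are independent, so $\operatorname{next}(z)=z'$ with probability $c_Z(z,z')/c_Z(z)$.

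Lemma 6 applied to the indicator of $z$ shows that $c_Z(z)$ is the energy of a function taking both values $0$ and $1$. Hence $c_Z(z)\ge1/t_c$ by (1). A second use of Lemma 6 gives, conditionally on earlier rounds,
$$
\sum_{z\in Z}\mathbb E\big(u(z)-u(\operatorname{next}(z))\big)^2\le t_c\sum_{z,z'}c_Z(z,z')(u(z)-u(z'))^2\le2t_c\mathcal E(u). \tag{3}
$$

Equip the functions modulo constants with the inner product $t_c\mathcal E$. By (1), each form $u\mapsto(u(z)-u(\operatorname{next}(z)))^2$ is a matrix $B$ with $0\preceq B\preceq I$. Reveal the draws one at a time. By (3), their conditional means sum to at most $2NI$. So do their conditional variances, since $B^2\preceq B$.

Lemma 7 with $a=\nu=2N$ shows that, except with probability $ne^{-3N/4}\le\delta/2$,
$$
\sum_{\text{all draws}}\big(u(z)-u(\operatorname{next}(z))\big)^2\le4Nt_c\,\mathcal E(u)\qquad\text{for all }u. \tag{4}
$$

Now fix $u$. Give each tile the weight $u(z)-u(z')$, where $z$ is its leader and $z'$ leads the tile containing it in the next tiling. Give the top tile weight $0$. Copy each weight to the at most $\chi$ colored pieces of its tile. The weights telescope, so $Xw=u-u(o)\mathbf 1$. Every nonzero weight comes from its own draw, so (4) gives $\|w\|^2\le4\chi Nt_c\mathcal E(u)$. This proves (a), and (b) is trivial.

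For (c), give the top tile the weight $u(o)$ instead. By (1),
$$
u(o)^2\le2\|u\|_\mu^2+2t_c\mathcal E(u).
$$
Since $\mathcal E\le2\mathcal E_\gamma$ and $\|u\|_\mu^2\le H\mathcal E_\gamma(u)$, we get $\|w'\|^2\le\chi(8Nt_c+4t_c+2H)\mathcal E_\gamma(u)$.

If $P$ is reversible, then $\bar P=P$. In each round, follow the trajectory and let $\operatorname{next}(z)$ be the first other leader seen after the first visit to $z$ in that round. Each draw is finished by the time the next one begins. By the strong Markov property the draws have the required conditional laws, so the argument above applies.

A round is finished once the walk has covered $\mathcal S$ and then reached one more leader. By the Matthews bound (Levin and Peres, 2017), the expected cover time is at most $t_c(1+\ln n)$. So a round takes at most $t_c(2+\ln n)$ steps in expectation. This proves Theorem 2.

For Corollary 1, apply Theorem 2 to the labeled chain with $\chi=3$ and $\delta=1/n$. Then $m=O(\log n)$ and $\tau=O(\Theta\log n)$. Part (i) follows from $n\le1/\mu_{\min}\le\Theta$.

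For part (ii), completeness gives $\theta=0$ and makes the $\epsilon_t$ martingale differences. When $\gamma=1$,
$$
\sum_{i=1}^j(R_{t+i}-J)=\sum_{i=0}^{j-1}\epsilon_{t+i}+v(S_t)-v(S_{t+j}).
$$
By (1) and $K\ge t_c$, the choice $\sigma^2=2M^2$ satisfies (2). Also $d(0,W_*)^2\le\tau\mathcal E_\gamma(v)$.

Take $K=\lfloor T/(1+\lceil\log_2T\rceil)\rfloor$ and $\alpha=30\tau\ln(5/\mu_{\min})/K$, with $\mu$ now that of the labeled chain. The condition on $T$ ensures $\alpha\le1/(10m)$. Then $\alpha K=\widetilde O(\Theta)$ and $4^{-(T-K)/K}\le T^{-2}$. Theorem 1 at $t=T-K$ and $t=T$ gives the two bounds. ∎

### 5.3 Proof of Theorem 3

Let $u_B$ be the uniform average of $u$ over a set $B$, and use uniform averages in $\mathcal A$. Let $F(u)$ be the sum of $(u(s)-u(s'))^2$ over grid edges, so $F(u)\le(2n/c)\mathcal E(u)$. The graph Laplacian of a cube of side $a\ge2$ has spectral gap $2-2\cos(\pi/a)\ge a^{-2}$. Hence
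$$
\sum_{B}\sum_{s\in B}(u(s)-u_B)^2\le a^2F(u) \tag{5}
$$
when $B$ ranges over the dyadic cubes of side $a$. Splitting the cubes by color only decreases the left side.

Give a tile $B$ of side $a$ the weight $w_B=u_B-u_{B'}$. Here $B'$ is its parent tile, or the whole grid when $a=L$. Then $Xw=\mathcal Au-u_{\mathcal S}\mathbf 1$. Since $|B|\ge a^k/2$, Jensen's inequality and (5) give
$$
\sum_{B\text{ of side }a}w_B^2\le\frac2{a^k}\sum_{B'}\sum_{s\in B'}(u(s)-u_{B'})^2\le8a^{2-k}F(u).
$$
Summing over $a$ proves (a).

By (5), $\|u-\mathcal Au\|_\mu^2\le2h^2\mathcal E(u)/c^2$. Since $h^2\le nh^{2-k}$, this proves (b).

For (c), add $u_{\mathcal S}$ to the two top weights. The hypothesis implies $\mu(s)\ge c/(2n)$, so $u_{\mathcal S}^2\le(2/c)\|u\|_\mu^2\le(2H/c)\mathcal E_\gamma(u)$. ∎

### 5.4 Proof of Theorem 4

(i) Let $T_y$ be the hitting time of $y$. Choose $y$ with $\max_s\mathbb E_sT_y\ge t_c/2$. If $\Pr_s(T_y>t)\le1/2$ for every $s$, the Markov property gives $\max_s\mathbb E_sT_y\le2t<t_c/2$. So some initial state has $\Pr_s(T_y>t)>1/2$.

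The problems with $v=0$ and $v=\mathbf 1_y$ produce the same observations on that event. They are at sup-norm distance at least $1/2$, even modulo constants. So on one of them the error is at least $1/4$ with probability at least $1/4$.

(ii) Let $v^y$ be the value function of the reward $\mathbf 1_y$, centered if $\gamma=1$. Then $v=\sum_yr(y)v^y$, and reversibility gives
$$
\sum_y\frac{\mathcal E_\gamma(v^y)}{\mu(y)}=\kappa_1,\qquad\sum_y\frac{\|v^y\|_\mu^2}{\mu(y)}=\kappa_2 .
$$

Since $1-\gamma\lambda_i\ge(1-\lambda_i)/2$ and $\bar t\le t_c/2$, we have $\kappa_1\le\Theta$. So $\mathcal E_\gamma(v)$ has prior mean $\kappa_1/\Theta\le1$. Given $r$, we have $\mathbb E\epsilon_t^2\le1+2\mathcal E_\gamma(v)$. The prior mean of $J^2$ is at most $1/\Theta\le1$. Hence $\mathbb EM^2\le5$.

Let $N_t(y)$ count the visits to $y$ before time $t$. Given the observations, the $r(y)$ are independent Gaussians with variances $1/(N_t(y)+\Theta\mu(y))$. The posterior mean minimizes every nonnegative quadratic loss, so
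$$
\mathbb E\ell_t\ge\sum_y\mathbb E\,\frac{\ell(v^y(S_t),v^y(S_{t+1}))}{N_t(y)+\Theta\mu(y)}. \tag{6}
$$

Given $(S_t,S_{t+1})$, the reversed past is a $P$-chain started at $S_t$. The function $f(s)=\mathbb E_sT_y$ takes values in $[0,t_c]$ and solves $Pf-f=\mathbf 1_y/\mu(y)-1$. Telescoping along the reversed chain gives
$$
\mathbb E[N_t(y)\mid S_t,S_{t+1}]\le\mu(y)(t+t_c).
$$
Conditional Jensen in (6) proves the first bound. The second follows in the same way from $\mathbb EN_t(y)=t\mu(y)$. ∎

### 5.5 Proof of Theorem 5

Take $V_0=\phi$, where $\phi=\mathbf 1$ if $\gamma<1$ and $\phi(s)=\cos(2\pi s_1/L)$ if $\gamma=1$. Then $P\phi=\lambda\phi$ and $\|\phi\|^2\ge n/2$. The number $\xi=(1-\gamma)+(1-\lambda)$ equals $1/H$ in the first case and is at most $20/L^2$ in the second. So $T\xi\le n/200$.

Here $v=0$, and the updates preserve $\|V_t\|_\infty\le1$. Put $a_t=V_t(S_t)$ and $\phi_t=\phi(S_t)$. There are no self-loops, so the TD error is $\delta_t=\gamma a_{t+1}-a_t$. Therefore
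$$
\|V_{t+1}\|^2-\|V_t\|^2\le\alpha_t(a_{t+1}^2-a_t^2)-\tfrac12\alpha_t\delta_t^2 .
$$
Summation by parts gives $\sum_t\alpha_t\delta_t^2\le2n+1\le3n$.

Next, $\phi^\top(V_T-V_0)=\sum_{t<T}\alpha_t\big[\phi_{t+1}\delta_t-(\phi_{t+1}-\phi_t)\delta_t\big]$. Since $\mathbb E\phi_{t+1}a_t=\lambda\mathbb E\phi_ta_t$, the quantity $\mathbb E\phi_{t+1}\delta_t$ differs from $\mathbb E[\phi_{t+1}a_{t+1}-\phi_ta_t]$ by at most $\xi$. Also $\mathbb E(\phi_{t+1}-\phi_t)^2\le2\xi$. Summation by parts and Cauchy–Schwarz give
$$
|\mathbb E\phi^\top(V_T-V_0)|\le1+T\xi/2+\sqrt{3nT\xi}\le1+n/8\le n/4 .
$$

Thus $\mathbb E\phi^\top V_T\ge n/4$. The same holds at earlier times, hence for fixed convex combinations. Cauchy–Schwarz gives $\mathbb E\|V_T\|_\mu^2\ge1/16$. When $\gamma=1$ this holds modulo constants, because $\phi^\top\mathbf 1=0$. ∎

## 6 Conclusion

With logarithmically many active features, the ordinary TD(0) update converges in $\widetilde O(t_c+H)$ steps on every irreducible chain. On reversible chains no algorithm can avoid the first term, and the features can be built without a model.

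Four limitations remain. The proof needs consecutive states to share no tile, so it does not cover uncolored codes at large learning rates. For nonreversible chains, $t_c$ can exceed the hitting time of the chain itself, and we do not claim optimality. Choosing $\beta$, and choosing $\alpha$ for the best statistical error, requires an upper bound on $\Theta$. Finally, we have not treated eligibility traces.

## References

- Albus, J. (1975). A new approach to manipulator control: the cerebellar model articulation controller. *J. Dynamic Systems, Measurement, and Control*.
- Bertsekas, D. and Castañon, D. (1989). Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Trans. Automatic Control*.
- Bramble, J., Pasciak, J. and Xu, J. (1990). Parallel multilevel preconditioners. *Mathematics of Computation*.
- Durfee, D., Gao, Y., Goranci, G. and Peng, R. (2019). Fully dynamic spectral vertex sparsifiers and applications. *STOC*.
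- Fill, J. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Annals of Applied Probability*.
- Griebel, M. (1994). Multilevel algorithms considered as iterative methods on semidefinite systems. *SIAM J. Scientific Computing*.
- Hu, B. and Syed, U. (2019). Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory. *NeurIPS*.
- Kobeissi, Z. and Berthier, É. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- Kyng, R. and Sachdeva, S. (2016). Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*.
- Lee, W.-C. and Orabona, F. (2026). A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981.
- Levin, D. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. AMS.
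- Liu, R. and Olshevsky, A. (2021). Temporal difference learning as gradient splitting. *ICML*.
- Maggioni, M. and Mahadevan, S. (2006). Fast direct policy evaluation using multiscale analysis of Markov diffusion processes. *ICML*.
- Miller, G. and Reif, J. (1985). Parallel tree contraction and its application. *FOCS*.
- Mitra, A. (2024). A simple finite-time analysis of TD learning with linear function approximation. *IEEE Trans. Automatic Control*.
- Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- Peng, Y. (2026). Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.
- Samsonov, S., Tiapkin, D., Naumov, A. and Moulines, E. (2024). Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. *COLT*.
- Schapire, R. and Warmuth, M. (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*.
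- Srikant, R. and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*.
- Sutton, R. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*.
- Sutton, R. and Barto, A. (2018). *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press.
- Tian, H., Chen, Z., Paschalidis, I. and Olshevsky, A. (2026). Bridging the gap between average and discounted TD learning. arXiv:2605.02103.
- Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*.
- Tsitsiklis, J. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*.
- Tsitsiklis, J. and Van Roy, B. (1999). Average cost temporal-difference learning. *Automatica*.
- van Hasselt, H. (2010). Double Q-learning. *NeurIPS*.
- Wang, J. and Zhang, S. (2024). Almost sure convergence of linear temporal difference learning with arbitrary features. arXiv:2409.12135.
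- Xie, Z., Liu, X., Chandra, R. and Zhang, S. (2025). Finite sample analysis of linear temporal difference learning with arbitrary features. *NeurIPS*. arXiv:2505.21391.
- Ziv, O. and Shimkin, N. (2005). Multigrid methods for policy evaluation and reinforcement learning. *IEEE Int. Symposium on Intelligent Control*.

## A Auxiliary Lemmas

**Lemma 6** (network reduction). *Let $Z\subseteq\mathcal S$ be nonempty. For $z,z'\in Z$, let $c_Z(z,z')$ be $\mu(z)$ times the probability that a $\bar P$-walk from $z$ first returns to $Z$ at $z'$. Then $c_Z$ is symmetric, and*
$$
\tfrac12\sum_{z,z'\in Z}c_Z(z,z')(u(z)-u(z'))^2=\min\{\mathcal E(f):f=u\text{ on }Z\}.
$$

This is classical. Symmetry follows by reversing paths. The minimizer $f$ is harmonic off $Z$, so $\mathcal E(f)=\sum_{z\in Z}\mu(z)u(z)(f-\bar Pf)(z)$. Substituting $\mu(z)\bar Pf(z)=\sum_{z'}c_Z(z,z')u(z')$ gives the identity.

**Lemma 7** (Tropp, 2011). *Let $Y_i$ be a finite martingale difference sequence of symmetric matrices of dimension at most $n$. Suppose that almost surely $Y_i\preceq I$ and $\sum_i\mathbb E_{i-1}Y_i^2\preceq\nu I$. Then, for $a>0$,*
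$$
\Pr\Big(\lambda_{\max}\big(\textstyle\sum_iY_i\big)\ge a\Big)\le n\exp\Big(-\frac{a^2/2}{\nu+a/3}\Big).
$$

## B Proofs in Section 3

### B.1 Proof of Lemma 1

The new transition matrix is $P\otimes Q$, where $Q=(\mathbf 1\mathbf 1^\top-I)/2$. The matrix $Q$ is symmetric and $Q^j$ is positive for $j\ge2$. This gives irreducibility and preserves reversibility. The label changes at every step and does not affect rewards.

Write $u(s,i)=f(s)+\psi(s,i)$ with $\sum_i\psi(s,i)=0$, and let $\|\psi\|_2$ be the $L^2$ norm under the new stationary law. Since $Q$ acts as $-1/2$ on $\psi$, the new Dirichlet form of $u$ is
$$
\mathcal E(f)+\|\psi\|_2^2+\tfrac12\langle\psi,(P\otimes I)\psi\rangle\ge\mathcal E(f)+\tfrac12\|\psi\|_2^2 .
$$
Also $\psi(s,i)^2\le3\|\psi\|_2^2/\mu_{\min}\le3t_c\|\psi\|_2^2$. So the squared difference of any two values of $u$ is at most
$$
t_c\big(\sqrt{\mathcal E(f)}+2\sqrt3\|\psi\|_2\big)^2\le25t_c\big(\mathcal E(f)+\tfrac12\|\psi\|_2^2\big).
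$$
The claim follows from the characterization (1). ∎

## C Proofs in Section 5.1

### C.1 Proof of Lemma 3

Apply (a) to each coordinate of $\varphi$. This gives $\bar\varphi\in\mathbb R^d$ and $Y\in\mathbb R^{d\times d}$ with
$$
\mathcal A\varphi(s)=\bar\varphi+Yx(s),\qquad\|Y\|_F^2\le\tau\mathcal E(\varphi).
$$
By (b) and $\|x(s)\|^2=m$, we have $\|\varphi-\bar\varphi\|_\mu\le2\sqrt{m\tau\mathcal E(\varphi)}$. Since $\varphi=\Pi\varphi$,
$$
\|\varphi\|_\mu\le\|\Pi\bar\varphi\|+2\sqrt{m\tau\mathcal E(\varphi)}. \tag{7}
$$

Let $a(s)=x(s)^\top\varphi(s)$. The features are constant on the finest tiles, so
$$
\mathcal Aa(s)=x(s)^\top\bar\varphi+x(s)^\top Yx(s). \tag{8}
$$

By nestedness, the product of two features is either zero or the feature from the finer tiling. Each feature arises in this way from at most $2m-1$ ordered pairs. Hence $x(s)^\top Yx(s)=x(s)^\top w_1$, where each entry of $w_1$ is a sum of at most $2m-1$ entries of $Y$ and no entry of $Y$ is used twice. Therefore $\|w_1\|^2\le2m\tau\mathcal E(\varphi)$.

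Use (a) if $\gamma=1$ and (c) if $\gamma<1$. We obtain $w_2$ with $\|w_2\|^2\le\tau\mathcal E_\gamma(a)$ and $Xw_2=\mathcal Aa$, up to a constant when $\gamma=1$. By (8), $\bar\varphi+w_1-w_2\in\mathcal N$. Thus
$$
\|\Pi\bar\varphi\|\le\sqrt{2m\tau\mathcal E(\varphi)}+\sqrt{\tau\mathcal E_\gamma(a)}. \tag{9}
$$

Finally, $a(S')=x(S')^\top\varphi(S)+x(S')^\top(\varphi(S')-\varphi(S))$. The function $\sqrt\ell$ is a seminorm on $\mathbb R^2$, and $\ell(0,q)=q^2/2$. So
$$
\sqrt{\mathcal E_\gamma(a)}\le\sqrt{\mathbb E\,\ell\big(x(S)^\top\varphi(S),x(S')^\top\varphi(S)\big)}+\sqrt{m\mathcal E(\varphi)} .
$$
Combine this with (7) and (9). ∎

### C.2 Proof of Lemma 4

**Pathwise contraction.** The map $I+\alpha x(s)(\gamma x(s')-x(s))^\top$ fixes $\mathcal N$ pointwise. So $\Pi y_{t+1}=U_{S_tS_{t+1}}\Pi y_t$, where
$$
U_{ss'}=I+\alpha\Pi x(s)(\gamma x(s')-x(s))^\top .
$$
This and all matrices below act on $\mathcal N^\perp$, which has dimension at most $n$. Define symmetric matrices $G_s$ and $\Lambda_{ss'}$ by
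$$
w^\top G_sw=\min_{w'\in\mathcal N}\Phi_s(w+w'),\qquad w^\top\Lambda_{ss'}w=\ell(x(s)^\top w,x(s')^\top w).
$$
Then $0.9I\preceq G_s\preceq I$.

Apply Lemma 2 with $\zeta=0$ to the minimizer $w+w'$. The loss is unchanged by adding $w'$, and $(\gamma q-p)^2\le2\ell(p,q)$. So, whenever $P(s,s')>0$,
$$
U_{ss'}^\top G_{s'}U_{ss'}\preceq G_s-1.8\alpha\Lambda_{ss'}. \tag{10}
$$
Summing (10) along a path proves the first claim. It also shows that $\|U_{ss'}\|\le0.9^{-1/2}<1.06$, and that $h(t)=\mathbb E[(\Pi y_t)^\top G_{S_t}\Pi y_t]$ is nonincreasing.

**The second-moment operator.** For a symmetric matrix $\Sigma$, put $|\Sigma|_s^2=\operatorname{tr}(G_s\Sigma G_s\Sigma)$. Then $0.81\|\Sigma\|_F^2\le|\Sigma|_s^2\le\|\Sigma\|_F^2$.

Write $U=U_{ss'}$ and $B=U^\top G_{s'}U$, so that $0\preceq B\preceq G_s$. By (10),
$$
|U\Sigma U^\top|_{s'}^2=\operatorname{tr}(B\Sigma B\Sigma)\le\operatorname{tr}(B\Sigma G_s\Sigma)\le|\Sigma|_s^2-1.62\alpha\operatorname{tr}(\Lambda_{ss'}\Sigma^2). \tag{11}
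$$

Now let $\Sigma$ be a function from states to symmetric matrices. Use the Hilbert norm $|\Sigma|^2=\mathbb E|\Sigma(S)|_S^2$. Define
$$
\Sigma^+=U_{SS'}\Sigma(S)U_{SS'}^\top,\qquad(\mathcal T\Sigma)(s')=\mathbb E[\Sigma^+\mid S'=s'].
$$
By (11) and Jensen's inequality, $\mathcal T$ has norm at most one. Put
$$
D_1=\mathbb E\operatorname{tr}(\Lambda_{SS'}\Sigma(S)^2),\qquad D_2=\mathbb E\|\Sigma(S')-\Sigma^+\|_F^2 .
$$
Stationarity and (11) give
$$
\langle\Sigma,\Sigma-\mathcal T\Sigma\rangle=\tfrac12\mathbb E\Big[|\Sigma(S')-\Sigma^+|_{S'}^2+|\Sigma(S)|_S^2-|\Sigma^+|_{S'}^2\Big]\ge0.405\,(D_2+2\alpha D_1). \tag{12}
$$

**The spectral gap.** We have $U\Sigma U^\top-\Sigma=(U-I)\Sigma U^\top+\Sigma(U-I)^\top$ and $\|(U-I)\Sigma\|_F^2\le2\alpha^2m\operatorname{tr}(\Lambda_{ss'}\Sigma^2)$. Therefore
$$
\sqrt{\mathcal E(\Sigma)}\le\sqrt{D_2/2}+2.06\,\alpha\sqrt{mD_1}.
$$

Apply Lemma 3 to the columns of $\Sigma$ in an orthonormal basis of $\mathcal N^\perp$, and combine the columns by Minkowski's inequality. Using $\alpha m\le1/10$,
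$$
|\Sigma|\le\sqrt\tau\Big(\sqrt{D_1}+(3+\sqrt2)\sqrt{m\mathcal E(\Sigma)}\Big)\le\sqrt{\tau/\alpha}\,\Big(1.91\sqrt{\alpha D_1}+\sqrt{D_2}\Big).
$$
By Cauchy–Schwarz, $|\Sigma|^2\le(3\tau/\alpha)(D_2+2\alpha D_1)$. With (12), this gives $\langle\Sigma,\Sigma-\mathcal T\Sigma\rangle\ge\frac{2\alpha}{15\tau}|\Sigma|^2$. Since $\mathcal T$ is a contraction,
$$
\Big|\frac{I+\mathcal T}2\Sigma\Big|^2\le|\Sigma|^2-\tfrac12\langle\Sigma,\Sigma-\mathcal T\Sigma\rangle\le e^{-\alpha/(15\tau)}|\Sigma|^2. \tag{13}
$$

**Return to the iterates.** Let $\Sigma_t(s)=\mathbb E[\Pi y_t(\Pi y_t)^\top\mathbf 1\{S_t=s\}]/\mu(s)$. The Markov property gives $\Sigma_{t+1}=\mathcal T\Sigma_t$. Also $h(t)=\langle G^{-1},\Sigma_t\rangle$, where $|G^{-1}|\le\sqrt n$ and $|\Sigma_0|\le\|\Pi y_0\|^2/\sqrt{\mu_{\min}}$.

Because $h$ is nonincreasing, (13) yields
$$
h(t)\le2^{-t}\sum_{j=0}^t\binom tjh(j)=\Big\langle G^{-1},\Big(\frac{I+\mathcal T}2\Big)^t\Sigma_0\Big\rangle\le\sqrt{\frac n{\mu_{\min}}}\,e^{-\alpha t/(30\tau)}\|\Pi y_0\|^2 .
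$$
The second claim follows from $n\le1/\mu_{\min}$ and $h(t)\ge0.9\,\mathbb E\|\Pi y_t\|^2$. ∎

### C.3 Proof of Lemma 5

We first bound $e_j$, which vanishes when $\gamma<1$. For $\gamma=1$,
$$
e_j=(1-\beta)^je_0+\beta\sum_{i=0}^{j-1}(1-\beta)^i(R_{j-i}-J).
$$
Let $\Gamma$ be an independent geometric variable with $\Pr(\Gamma>i)=(1-\beta)^i$, so $\mathbb E\Gamma=K$. The sum above is the average over $\Gamma$ of $\sum_{i<\min(\Gamma,j)}(R_{j-i}-J)$. By Jensen's inequality and (2), its second moment is at most $2K\sigma^2$. Hence, for all $j\ge t$,
$$
(\mathbb Ee_j^2)^{1/2}\le\bar e:=e^{-t/K}|e_0|+\sigma\sqrt{2/K}.
$$

Write $z_{j+1}=z_j+\alpha\eta_jx_j$ and $l_j=\mathbb E\,\ell(x_j^\top z_j,x_{j+1}^\top z_j)$. Let $Z^2=\max_{t\le j\le t+K}\mathbb E\|z_j\|^2$, which is finite. Fix $i\in[t,t+K]$. All sums below run over $t\le j<i$. Lemma 2 gives
$$
0.9\,\mathbb E\|z_i\|^2+2\alpha\sum l_j\le2\alpha\sum\mathbb E[z_j^\top x_j(\epsilon_j-e_j)]+\alpha^2m\sum\mathbb E\eta_j^2 .
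$$

The terms with $e_j$ contribute at most $2\alpha\sqrt m\,K\bar eZ$. For the terms with $\epsilon_j$, the equation defining $\theta$ gives
$$
\mathbb E[z_j^\top x_j\epsilon_j]=\mathbb E[z_j^\top(\theta(S_j)-\theta(S_{j+1}))].
$$
Summing by parts and using $z_t=0$,
$$
\begin{aligned}
2\alpha\sum\mathbb E[z_j^\top x_j\epsilon_j]
&=-2\alpha\mathbb E[z_i^\top\theta(S_i)]+2\alpha^2\sum\mathbb E[\eta_jx_j^\top\theta(S_{j+1})]\\
&\le2\alpha\sqrt m\,\sigma Z+\alpha^2m\sum(\mathbb E\eta_j^2+\sigma^2).
\end{aligned}
$$

Finally, $\mathbb E\eta_j^2\le6l_j+3\sigma^2+3\bar e^2$ and $\alpha m\le1/10$. Therefore
$$
0.9\,\mathbb E\|z_i\|^2+0.8\alpha\sum l_j\le2\alpha\sqrt m\,(\sigma+K\bar e)Z+7\alpha^2mK(\sigma^2+\bar e^2).
$$
Maximizing over $i$ gives $Z^2\le C\alpha^2m(K\sigma^2+K^2\bar e^2)$. Taking $i=t+K$ then gives the same bound for $\alpha\sum l_j$. Substituting the value of $\bar e$ proves the lemma. ∎
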